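# Rotating on Past Performance: Reversal and Sharp Bounds for Two Efficient Gaussian Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the gains from conditional rotation in Zhu and Timmermann (2021) extend to rules based on the track record of two one-step forecasts. The environment is Gaussian and each forecast error is serially uncorrelated. Selection by exponential weights then never beats the better forecast at learning rates up to the Bayesian one, and this threshold is exact. For stationary errors with equal variances that are cross-correlated at some nonzero lag within the lookback window, following the recent winner is worse than both forecasts and following the recent loser is better than both. For stationary errors with unit variances and correlation $\rho$, the supremum of the gain over all track-record rules and environments is $(2/\pi)\sqrt{1-\rho^2}$. It falls to about $0.484(1-\rho^2)$ if one forecast already incorporates the joint record, and to zero if both do. Zhu and Timmermann's least squares rule attains their rate for suitable rational forecasts, but no track-record rule attains it in the last two cases.

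Keywords: Forecast selection; forecast efficiency; performance reversal; finite sample bounds

JEL classifications: C53, C32, C18

## 1 Introduction

A user who receives two forecasts will often ask which has done better lately. Diebold and Mariano (1995) made the loss differential the standard object for such comparisons, and Giacomini and White (2006) chose between forecasts by predicting it. Zhu and Timmermann (2021) (ZT, henceforth) study when this dynamic rotation beats both forecasts. With a predictor of strength $T^{-\alpha_x}$ and a monitoring instrument of strength $T^{-\alpha_z}$, their Proposition 3 gives a gain of order at least $T^{-(\alpha_x+\alpha_z)}$, under conditions that imply $2\alpha_z<\alpha_x<1/2$.

However, the relevance of the instrument is an assumption in that theory. The instrument that works best in ZT's inflation application is the recent loss differential between two professional forecasts. They motivate it by persistent regressors that the forecasts do not share. Omitting such a regressor typically leaves serial correlation in the errors, which a rational forecaster would remove. Moreover, in ZT's nested case, their martingale difference assumption gives zero strength to any instrument built from past losses. It is therefore natural to ask what a track record can deliver once neither forecaster leaves serial correlation in his or her own errors.

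This paper answers that question for two one-step forecasts in a Gaussian environment. We first show that relative performance reverses. Choosing by exponential weights, at learning rates up to the Bayesian one, does no better than tossing a coin with the same average odds. This needs neither stationarity nor equal accuracy, and it can fail at every higher rate. For stationary, equally accurate forecasts, we compute exactly what is lost by following the recent winner and gained by following the recent loser. ZT's regression learns the contrarian rule when the instrument is strong relative to sampling error and the accuracy gap. We bound its expected loss in finite samples without a mixing condition.

We then find the largest possible gains under stationarity. They depend on whether the forecasts incorporate each other's past record. The table gives upper bounds on the reduction in mean squared error (MSE) for errors with unit variances and correlation $\rho$. Here $\varphi$ is the standard normal density.

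| Forecasts that incorporate the joint record | Symmetric rules using the sum of the last $k$ loss differentials | All track-record rules |
|---|---|---|
| Both | $0$ | $0$ |
| At least one | $\pi^{-1}(1-\rho^2)\sqrt{1-\rho^{2k}}$ | $2\varphi(1)(1-\rho^2)$ |
| No restriction | $\sqrt{(1-\rho^2)/8}$ | $(2/\pi)\sqrt{1-\rho^2}$ |

The bound $\sqrt{(1-\rho^2)/8}$ is sharp as $\rho\to1$ when $k\ge2$. The others are sharp for every $\rho$ and $k$. All remain sharp when both forecasts must be exact conditional expectations.

The autocovariances of a Gaussian loss differential follow from a classical calculation, which underlies the test of Meese and Rogoff (1988). Zhu and Timmermann (2020) show that loss differentials are generally not martingale differences. Coroneo and Iacone (2025) study how their dependence affects tests, and Aiolfi and Timmermann (2006) examine persistence in model rankings empirically. Autocovariances do not determine the performance of a nonlinear selection rule, and Proposition 1(2) shows that they can suggest the wrong sign. To our knowledge, the inequalities for selection rules and the sharp bounds are new. The proofs use the theorem of Prékopa (1973) and a device of adding two degrees of freedom to a Gaussian quadratic form, as in Royen (2014).

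Section 2 describes the environment. Section 3 establishes reversal and Section 4 bounds the gains. Section 5 gives two examples that mark the scope of the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Forecast Environment

### 2.1 Efficient Forecasts

Let $e_{j,t+1}=y_{t+1}-\hat y_{j,t+1|t}$ be the error of forecast $j\in\{1,2\}$, and let $\Delta L_t=e_{1,t}^2-e_{2,t}^2$. The *track record* is $\mathcal H_t=\sigma(y_s,e_{1,s},e_{2,s}:s\le t)$. It does not include the forecasts of $y_{t+1}$.

**Assumption 1.** *(i) The process $\{y_t,e_{1,t},e_{2,t}\}_{t\in\mathbb Z}$ is jointly Gaussian. (ii) For each $j$, the errors $e_{j,t}$ have zero mean and positive variance, and are serially uncorrelated.*

We call forecasts satisfying (ii) *efficient*. Forecast $j$ is *rational* if $\hat y_{j,t+1|t}=\mathbb E[y_{t+1}\mid\mathcal F_{j,t}]$ for a filtration to which $y_t$ is adapted. Rational forecasts are efficient.

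Forecast $j$ is *fully efficient* if $\mathbb E[e_{j,t+1}\mid\mathcal H_t]=0$. This holds for a rational forecaster who also sees the rival's past forecasts. The distinction is relevant to ZT's application, since the survey forecasts are public while Greenbook forecasts are released after five years.

Except in Proposition 1(1), we also impose stationarity.

**Assumption 2.** *The pair $(e_{1,t},e_{2,t})$ is stationary, with variances $\sigma_1^2,\sigma_2^2$ and cross-correlations $\rho_l=\mathrm{corr}(e_{1,t+l},e_{2,t})$, and $|\rho_0|<1$.*

Efficiency allows $\rho_l\ne0$ at nonzero lags. The Gaussian fourth-moment formula gives

$$\mathrm{Cov}(\Delta L_{t+l},\Delta L_t)=-2\sigma_1^2\sigma_2^2(\rho_l^2+\rho_{-l}^2)\le0,\qquad l\ge1.\tag{2.1}$$

Taken alone, a large error by one forecaster says nothing about his or her next error. It can only raise the expected size of the rival's.

### 2.2 Dynamic Rotation

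A *rule* is an $\mathcal H_t$-measurable probability $q_t\in[0,1]$ of using forecast 2. Its gain over the better forecast is

$$
\begin{aligned}
G(q_t)&=\min_j\mathbb Ee_{j,t+1}^2-\mathbb E\big[(1-q_t)e_{1,t+1}^2+q_te_{2,t+1}^2\big]\\
&=\mathbb E[q_t\Delta L_{t+1}]-(\mathbb E\Delta L_{t+1})^+.
\end{aligned}\tag{2.2}
$$

Up to scale, ZT's preferred instrument is $z_t=\sum_{s=t-k+1}^t\Delta L_s$ with $k=4$. The rule $\mathbf 1\{z_t>0\}$ follows the recent winner, and $\mathbf 1\{z_t<0\}$ follows the recent loser. ZT's rule is

$$\hat q_t=\mathbf 1\{\hat\theta_0+\hat\theta_1z_t>0\},\tag{2.3}$$

where $(\hat\theta_0,\hat\theta_1)$ comes from regressing $\Delta L_{s+1}$ on $(1,z_s)$ over $s=t-m,\dots,t-1$. We set $\hat q_t=0$ if the regression is singular.

### 2.3 A Model with Rational Forecasters

Our sharpness results use the following *signal model*. Let $(\nu_{1,t},\nu_{2,t})$ be a stationary Gaussian pair of unit-variance white noises, with $r_l=\mathbb E\nu_{1,t+l}\nu_{2,t}$. Fix $\kappa\in(0,1)$, and let $y_t$ be i.i.d. $N(0,1/(1-\kappa))$ and independent of this pair.

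At date $t$, forecaster $j$ observes $y_t$ and the signal $y_{t+1}-\nu_{j,t+1}/\sqrt\kappa$. The pair $(y_{t+1},\nu_{j,t+1})$ is independent of that forecaster's earlier signals and of outcomes up to date $t$. The rational forecast is therefore $\kappa$ times the current signal, and

$$e_{j,t}=(1-\kappa)y_t+\sqrt\kappa\,\nu_{j,t},\qquad\sigma_j=1,\qquad\rho_0=1-\kappa+\kappa r_0,\qquad\rho_l=\kappa r_l\ \ (l\ne0).\tag{2.4}$$

Forecast 1 is fully efficient if $r_l=0$ for all $l\ge1$. Letting $\kappa\to1$ shows that every such pair of white noises is a limit of errors made by rational forecasters.

## 3 Reversal in Relative Performance

### 3.1 Exponential Weights

Let $\Lambda(x)=1/(1+\exp(-x))$. Exponential weights (Cesa-Bianchi and Lugosi, 2006) select forecast 2 with probability

$$q_t=\Lambda\Big(c+\sum_{s\in I}\eta_s\Delta L_s\Big),\tag{3.1}$$

where $I$ is a finite set of dates $s\le t$ and $c,\eta_s$ are constants. This covers rolling, expanding and discounted windows. With $\eta_s=1/(2\sigma^2)$, $q_t$ is the posterior probability of forecast 2 when each forecast is read as the mean of a normal density with variance $\sigma^2$.

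**Proposition 1.** *(1) Suppose that Assumption 1 holds and $0\le\eta_s\le1/(2\max_j\mathbb Ee_{j,s}^2)$ for all $s\in I$. Let $\ell\ge0$ be nondecreasing, with $\ell_j=\ell(|e_{j,t+1}|)$ integrable. Then the rule (3.1) satisfies*

$$\mathbb E[(1-q_t)\ell_1+q_t\ell_2]\ \ge\ (1-\mathbb Eq_t)\,\mathbb E\ell_1+\mathbb Eq_t\,\mathbb E\ell_2.$$

*In particular, $G(q_t)\le0$.*

*(2) For every $\eta>1/2$ there are rational forecasts satisfying Assumptions 1 and 2 with $\sigma_1=\sigma_2=1$, and a constant $c$, such that $G(\Lambda(c+\eta\Delta L_t))>0$.*

Part 1 says that each forecast tends to be selected when its next error is larger than usual. It concerns selection with the weights (3.1), not averaging with them. Part 2 shows that the Bayesian rate is the exact threshold. It also shows that part 1 does not follow from (2.1), since a rule that increases in $\Delta L_t$ can gain despite negative autocorrelation.

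### 3.2 Following the Winner or the Loser

Following the winner corresponds to an infinite learning rate and needs a different argument. Define

$$R=(\rho_{i-j})_{i,j=1}^k,\qquad a=(\rho_k,\dots,\rho_1)',\qquad b=(\rho_{-1},\dots,\rho_{-k})'.$$

Put $D=I_k-R'R$, $W=aa'+bb'$ and $w=\mathrm{tr}\,W=\sum_{1\le|l|\le k}\rho_l^2$. Let

$$g_k=\frac1\pi\int_0^\infty\frac{\mathrm{tr}[(I_k+x^2D)^{-1}W]}{\sqrt{\det(I_k+x^2D)}}\,dx,\qquad\psi_k=\frac{w}{2\sqrt{(1-\rho_0^2)\,\mathrm{tr}\,D}}.\tag{3.2}$$

When $\sigma_1=\sigma_2$, we have $\mathrm{corr}(\Delta L_{t+1},z_t)=-\psi_k$, so $\psi_k$ measures the strength of the instrument. A rule $h(z_t)$ is *symmetric* if $h(x)+h(-x)=1$, which means that it ignores the forecasters' labels.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(1) If $\sigma_1=\sigma_2=\sigma$, then*

$$G(\mathbf 1\{z_t<0\})=-G(\mathbf 1\{z_t>0\})=\sigma^2g_k.$$

*Every symmetric rule has $|G(h(z_t))|\le\sigma^2g_k$, and every nondecreasing symmetric rule has $G(h(z_t))\le0$.*

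*(2) We have $g_k\ge\frac12\psi_k\sqrt{1-\rho_0^2}$. In particular, $g_k>0$ if and only if $w>0$.*

*(3) If $\sigma_1\le\sigma_2$ and forecast 1 is fully efficient, then $G(\mathbf 1\{z_t>0\})\le0$.*

For example, let $e_{2,t}=e_{1,t-1}$ with unit variance. Then $g_k=1/\pi$ for every $k$. Each forecast has MSE 1, following the winner gives about 1.32, and following the loser gives about 0.68.

ZT's Assumption 2(iii) postulates that the sign of the instrument retains a fixed share of its correlation. Part 2 proves the corresponding lower bound in our environment, with a universal constant.

### 3.3 Expected Gains from the Estimated Rule

We next allow for estimation error and unequal accuracy. Put

$$\omega=2\sigma_1\sigma_2\sqrt{1-\rho_0^2},\qquad\delta=|\sigma_1^2-\sigma_2^2|/\omega.$$

When $\delta=0$, $\omega$ is the standard deviation of $\Delta L_t$. By Proposition 2(2), $\sigma_1\sigma_2g_k\ge\omega\psi_k/4$.

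**Proposition 3.** *Let Assumptions 1 and 2 hold and fix $\gamma\in(0,1)$. There is a constant $C$, depending only on $k$ and $\gamma$, such that the following hold.*

*(1) If $m^{-1/2}+\delta\le\psi_k$, then*

$$|G(\hat q_t)-\sigma_1\sigma_2g_k|\le C\omega\left(\frac{m^{-1/2}+\delta}{\psi_k}\right)^{\gamma}.$$

*(2) If $\delta\le1$, then $|G(\mathbf 1\{z_t>0\})+\sigma_1\sigma_2g_k|\le C\omega\delta^\gamma$.*

The monitoring regression succeeds because it is free to estimate a negative slope. The bounds concern the expected loss itself, so no coupled version of the loss is needed. They are uniform over all cross-correlation patterns, including ones that are not mixing.

## 4 Limits to the Gains from Rotation

### 4.1 All Rules Based on the Track Record

Let $G^*$ be the supremum of $G(q_t)$ over all rules. These may use the infinite past and full knowledge of the data generating process.

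**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(1) If both forecasts are fully efficient, then $G^*=0$.*

*(2) If forecast 1 is fully efficient, then $G^*\le2\varphi(1)\,\sigma_2^2(1-\rho_0^2)$.*

*(3) In all cases, $G^*\le(2/\pi)\,\sigma_1\sigma_2\sqrt{1-\rho_0^2}$.*

*For $\sigma_1=\sigma_2=1$ and each $\rho_0\in(-1,1)$, the bounds in (2) and (3) equal the suprema of $G^*$ over rational forecasts satisfying the respective conditions.*

Since $\sigma_2^2(1-\rho_0^2)\le\mathbb E(e_{2,t}-e_{1,t})^2$, part 2 caps the gain at $2\varphi(1)\approx0.484$ times the mean squared difference between the forecasts. Part 3 is of first order in that difference. For highly correlated forecasts, full efficiency of just one forecast therefore changes the order of the attainable gain.

### 4.2 The Lagged Loss Differential

**Proposition 5.** *Let Assumptions 1 and 2 hold.*

*(1) If one forecast is fully efficient, then*

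$$g_k\le\frac1\pi(1-\rho_0^2)\sqrt{1-\rho_0^{2k}}.$$

*For each $k$ and $\rho_0$, this is the supremum over rational forecasts with unit error variances of which one is fully efficient.*

*(2) In all cases, $g_k\le\sqrt{w/8}\le\sqrt{(1-\rho_0^2)/8}$. For each $k\ge2$, there are rational forecasts with unit error variances along which $\rho_0\to1$ and $g_k/\sqrt{(1-\rho_0^2)/8}\to1$.*

With unit variances, the equal-weighted combination gains $(1-\rho_0)/2$. Along the sequence in part 2, following the loser gains an unbounded multiple of this amount.

### 4.3 Implications for the Rate of Improvement

In ZT's setting, the loss differential has standard deviation of order $T^{-\alpha_x}$ and mean of order $T^{-2\alpha_x}$. Its correlation with the instrument is of order $T^{-\alpha_z}$. We adopt the same scaling.

**Corollary 1.** *Fix $k$ and $0\le2\alpha_z<\alpha_x<1/2$. Consider environments satisfying Assumptions 1 and 2 with $\sigma_j\asymp1$, $\omega\asymp T^{-\alpha_x}$, $\sigma_1^2-\sigma_2^2=O(T^{-2\alpha_x})$ and $m\asymp T$.*

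*(1) Suppose that $\psi_k\asymp T^{-\alpha_z}$. For some $c>0$ and all large $T$, ZT's rule beats both forecasts by at least $cT^{-(\alpha_x+\alpha_z)}$, and following the winner loses to both by at least this amount. Rational forecasts with these exponents exist.*

*(2) Suppose instead that one forecast is fully efficient. Then $G^*=O(T^{-2\alpha_x})=o(T^{-(\alpha_x+\alpha_z)})$.*

Thus ZT's rate extends to the lagged loss differential throughout this range of exponents. Once either forecast is fully efficient, no other use of the track record can recover it.

*Remark 1.* The examples in part 1 match ZT's exponents but not their data generating process, because the forecasts share a common component that can be large relative to their difference. This feature matters. For rational forecasts and $l\ge1$,

$$\sigma_1\sigma_2\rho_l=-\mathrm{Cov}(e_{1,t+l}-e_{2,t+l},\ \hat y_{2,t|t-1}),$$

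and symmetrically for $\rho_{-l}$. If both forecasts themselves have standard deviation $O(T^{-\alpha_x})$, Proposition 5(2) then gives $g_k=O(T^{-2\alpha_x})$.

## 5 Scope of the Reversal

**Three forecasts.** Let $\xi_t,\zeta_t$ be independent standard Gaussian white noises and let $0<\epsilon<1$. Put $e_{1,t}=\xi_t$, and let $e_{2,t},e_{3,t}$ equal $\sqrt{1-\epsilon^2}\,\zeta_t\pm\epsilon\xi_{t+1}$. All three are unit white noises, and $e_{2,t+1},e_{3,t+1}$ are independent of the errors at date $t$. With $F(x)=\mathbb P(|\xi_t|<x)$, selecting last period's winner has MSE

$$1+\mathbb E\Big[(\xi_{t+1}^2-1)\,F\Big(\big|\sqrt{1-\epsilon^2}\,|\zeta_t|-\epsilon|\xi_{t+1}|\big|\Big)\Big].$$

This equals 1 at $\epsilon=0$. By dominated convergence, its right derivative there is $-\mathbb E[(\xi_t^2-1)|\xi_t|]\,\mathbb EF'(|\zeta_t|)<0$. Following the winner therefore beats all three forecasts when $\epsilon$ is small.

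**Non-Gaussian errors.** Let $x_t=\pm1$ be a symmetric stationary Markov chain, independent of $(\xi,\zeta)$, with $\mathbb E[x_{t+1}\mid x_t]=\phi x_t$ and $\phi>0$. The errors $e_{1,t}=\sqrt{1+x_t/2}\,\xi_t$ and $e_{2,t}=\sqrt{1-x_t/2}\,\zeta_t$ are serially uncorrelated with unit variance. Following last period's winner gains $\phi\,\mathbb E[x_t\mathbf 1\{\Delta L_t>0\}]=\phi/6>0$.

## 6 Conclusion

For two efficient one-step Gaussian forecasts, the track record can be informative, but the rules in Propositions 1(1) and 2 that reward recent success cannot beat the better forecast. Under stationarity, a monitoring regression can exploit the reversal. Gains of first order in the distance between the forecasts require that neither be fully efficient.

We have not determined the sign of the gain from following the winner for arbitrary unequal variances, beyond Propositions 2(3) and 3(2). Multi-step forecasts and instruments that use the current forecasts also lie outside our results.

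## Appendix A Technical results used in the proofs

We use four standard facts.

- **Prékopa's theorem.** A marginal of a log-concave function is log-concave (Prékopa, 1973).
- **Wick's formula.** The mean of a product of centered jointly Gaussian variables is the sum, over all pairings, of the products of covariances (Janson, 1997, Chapter 1).
- **Hypercontractivity.** A polynomial $Y$ of degree at most four in Gaussian variables satisfies $\|Y\|_p\le(p-1)^2\|Y\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5).
- **The Szegő–Kolmogorov theorem.** If the spectral density of a complex stationary sequence vanishes on an interval, each term lies in the closed linear span of the earlier ones (Doob, 1953, Chapter XII).

Assumptions 1 and 2 hold throughout this appendix. Put $u_s=e_{1,s}/\sigma_1$ and $v_s=e_{2,s}/\sigma_2$. By stationarity take $t=k$, and write $z=z_k$, $u=(u_1,\dots,u_k)'$ and $v=(v_1,\dots,v_k)'$. Let $J$ be the matrix that reverses coordinates. Then

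$$\mathbb Euv'=R,\qquad\mathbb E[vu_{k+1}]=a,\qquad\mathbb E[vu_0]=b,\qquad\mathbb E[uv_{k+1}]=Jb.$$

Take a singular value decomposition $R=O_1\mathrm{diag}(s_i)O_2'$, and put $U=O_1'u$ and $V=O_2'v$. The pairs $(U_i,V_i)$ are independent, with unit variances and correlation $s_i$. Define

$$\lambda_i=\sqrt{1-s_i^2},\qquad A_i=\mathbb E[V_iu_{k+1}],\qquad B_i=\mathbb E[U_iv_{k+1}].$$

The $\lambda_i^2$ are the eigenvalues of $D$. If $\lambda_i=0$, then $U_i=V_i$, so $A_i=B_i=0$. We omit such indices from sums weighted by $A_i$ or $B_i$.

**Lemma 1.** *We have $W\preceq D$ and $w\le1-\rho_0^2\le\mathrm{tr}\,D\le k(1-\rho_0^2)$. Moreover,*

$$\sum_i\frac{A_i^2+B_i^2}{1+x^2\lambda_i^2}=\mathrm{tr}[(I_k+x^2D)^{-1}W].\tag{A.1}$$

*Proof.* The $u_s$ are orthonormal. Hence $D-W$ is the covariance matrix of the residual from projecting $v$ on $u_0,\dots,u_{k+1}$. Bessel's inequality gives $\sum_{l\ne0}\rho_l^2\le1-\rho_0^2$. The trace bounds follow from this and from

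$$\mathrm{tr}\,D=k(1-\rho_0^2)-\sum_{1\le|l|<k}(k-|l|)\rho_l^2.$$

Since $R$ is Toeplitz, $JRJ=R'$. Thus $JDJ=I_k-RR'=O_1\mathrm{diag}(\lambda_i^2)O_1'$, while $D=O_2\mathrm{diag}(\lambda_i^2)O_2'$. Now (A.1) follows from $A=O_2'a$ and $B=O_1'Jb$. □

Let $\xi_i,\zeta_i$ be independent standard normal variables and put

$$Y_i=(\sigma_1^2-\sigma_2^2)\xi_i^2+2\sigma_1\sigma_2\lambda_i\xi_i\zeta_i,\qquad d_i(\eta)=1+2(\sigma_2^2-\sigma_1^2)\eta-4\sigma_1^2\sigma_2^2\lambda_i^2\eta^2.$$

Let $z^{(i)}$ be $\sum_jY_j$ plus two further independent copies of $Y_i$. Let $\mathcal I$ be the largest open interval around zero on which every $d_j$ is positive.

**Lemma 2.** *The variable $z$ has the law of $\sum_jY_j$. For complex $\eta$ with real part in $\mathcal I$,*

$$
\begin{aligned}
&\mathbb E[(\Delta L_{k+1}-\mathbb E\Delta L_{k+1})\exp(\eta z)]\\
&\qquad=-2\sigma_1^2\sigma_2^2\,\eta\sum_i\big[A_i^2(1-2\sigma_1^2\eta)+B_i^2(1+2\sigma_2^2\eta)\big]\,\mathbb E\exp(\eta z^{(i)}).
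\end{aligned}\tag{A.2}
$$

*Proof.* By analytic continuation it suffices to treat real $\eta\in\mathcal I$. Put $p=\eta\sigma_1^2$ and $q=-\eta\sigma_2^2$, so that $\eta z=\sum_i(pU_i^2+qV_i^2)$. Write $V_i=s_iU_i+\lambda_iN_i$, with all $U_i,N_i$ independent standard normal.

Tilting the law by $\exp(\eta z)$ keeps the pairs $(U_i,N_i)$ independent and centered Gaussian. Their precision matrices become

$$\begin{pmatrix}1-2p-2qs_i^2&-2qs_i\lambda_i\\-2qs_i\lambda_i&1-2q\lambda_i^2\end{pmatrix}.$$

The determinant is $d_i(\eta)$, so the matrix is positive definite on $\mathcal I$ and $\mathbb E\exp(\eta z)=\prod_jd_j^{-1/2}$. Integrating out $\zeta_j$ and then $\xi_j$ gives $\mathbb E\exp(\eta Y_j)=d_j^{-1/2}$. This proves the first claim and shows that $\mathbb E\exp(\eta z^{(i)})=\mathbb E\exp(\eta z)/d_i$.

The tilted variance of $N_i$ is

$$(1-2p-2qs_i^2)/d_i=1+2q\lambda_i^2(1-2p)/d_i.$$

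Because $u_{k+1}$ is orthogonal to $U$, it equals $\sum_i(A_i/\lambda_i)N_i$ plus a term independent of $(u,v)$. Therefore

$$\mathbb E[(u_{k+1}^2-1)\exp(\eta z)]=2q(1-2p)\sum_iA_i^2\,\mathbb E\exp(\eta z^{(i)}).$$

The same formula holds for $v_{k+1}$, with $p,q$ exchanged and $B_i$ in place of $A_i$. Multiply the two formulas by $\sigma_1^2$ and $\sigma_2^2$ and subtract. □

**Lemma 3.** *Let $X_s^0=(u_s^2-v_s^2)/(2\sqrt{1-\rho_0^2})$. There is an absolute constant $C$ such that, for all $l\ge1$,*

$$\mathrm{Var}\Big(\frac1m\sum_{s=1}^mX_s^0\Big)\le\frac1m,\qquad\mathrm{Var}\Big(\frac1m\sum_{s=1}^mX_s^0X_{s+l}^0\Big)\le\frac Cm.$$

*Proof.* The first bound follows from $\mathrm{Var}\,X_s^0=1$ and (2.1).

For the second, we may assume $\rho_0\ge0$ by changing the sign of $v$. Put $\epsilon=1-\rho_0$ and

$$P_s=\epsilon^{-1/4}\frac{u_s+v_s}{\sqrt{2(1+\rho_0)}},\qquad Q_s=\epsilon^{1/4}\frac{u_s-v_s}{\sqrt{2(1-\rho_0)}}.$$

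Then $X_s^0=P_sQ_s$ and $\mathbb EP_sQ_s=0$. At lag $n\ne0$, the $PP$, $QQ$ and $PQ$ covariances are, up to sign,

$$\frac{\rho_n+\rho_{-n}}{2\sqrt\epsilon\,(1+\rho_0)},\qquad\frac{\rho_n+\rho_{-n}}{2\sqrt\epsilon},\qquad\frac{\rho_n-\rho_{-n}}{2\sqrt{1-\rho_0^2}}.$$

Since $\sum_{n\ne0}(\rho_n\pm\rho_{-n})^2\le4(1-\rho_0^2)\le8\epsilon$, each of these sequences has sum of squares at most 2.

Consider $\mathrm{Cov}(X_0^0X_l^0,X_n^0X_{n+l}^0)$. For $n\in\{0,\pm l\}$, its absolute value is at most $\mathbb E(X_0^0)^4=9$. For other $n$, the four dates are distinct. Wick's formula then expresses the covariance as a sum over at most 105 pairings, each with at least two pairs linking $\{0,l\}$ to $\{n,n+l\}$.

A pairing that joins two variables at the same date contributes zero. In any other pairing, keep two linking factors and bound the remaining two by $\sqrt2$ each. By Cauchy–Schwarz, the sum of its absolute contributions over $n$ is at most 4. The covariances are therefore absolutely summable, with an absolute bound. □

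## Appendix B Proofs of main results

### B.1 Proof of Proposition 1

*Part 1.* Let $N=(e_{1,s}/(\mathbb Ee_{1,s}^2)^{1/2})_{s\in I}$ and $\xi=e_{1,t+1}$. By Assumption 1, $N$ is standard normal and independent of $\xi$. Gaussian regression gives the representation

$$(\sqrt{2\eta_s}\,e_{2,s})_{s\in I}=M_1N+\beta\xi+M_2Z,$$

where $Z$ is standard normal and independent of $(N,\xi)$. Put $\tau_s=2\eta_s\mathbb Ee_{1,s}^2\in[0,1]$. Then $\mathbb E[q_t\mid\xi=x]$ is a constant multiple of

$$\iint\frac{\exp(-\|z\|^2/2)\,dn\,dz}{\exp(\|n\|^2/2)+\exp\big(-c+\frac12\sum_s(1-\tau_s)n_s^2+\frac12\|M_1n+\beta x+M_2z\|^2\big)}.$$

Both exponents in the denominator are convex in $(n,z,x)$, and a sum of log-convex functions is log-convex. The integrand is thus log-concave. It is also even in $(n,z,x)$. By Prékopa's theorem, $\mathbb E[q_t\mid\xi=x]$ is even and log-concave, hence nonincreasing in $|x|$.

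A nonincreasing and a nondecreasing function of $|\xi|$ have nonpositive covariance, so $\mathrm{Cov}(q_t,\ell_1)\le0$. Exchanging the forecasts and using $1-\Lambda(x)=\Lambda(-x)$ gives $\mathrm{Cov}(1-q_t,\ell_2)\le0$. Together these prove the claim.

*Part 2.* Use the signal model with $\nu_{1,t+1}=\nu_{2,t}$, so that $\rho_0=1-\kappa$, $\rho_1=\kappa$ and $\rho_{-1}=0$. Choose $\kappa$ small enough that $4\eta^2(1-\rho_0^2)<1$. Lemma 2 with $k=1$ gives

$$\mathbb E[\Delta L_{t+1}\exp(\eta\Delta L_t)]=\frac{2\kappa^2\eta(2\eta-1)}{(1-4\eta^2(1-\rho_0^2))^{3/2}}>0.$$

As $c\to-\infty$, $\exp(-c)\Lambda(c+x)$ increases to $\exp(x)$. By dominated convergence, the gain is positive for sufficiently negative $c$. □

### B.2 Proof of Proposition 2

By Lemmas 1 and 2, $z$ has no atoms. Define the finite signed measure

$$\mu(S)=\mathbb E[(\Delta L_{k+1}-\mathbb E\Delta L_{k+1})\mathbf 1\{z\in S\}].$$

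Its Fourier transform is (A.2) evaluated at $\eta=\mathrm ix$.

*Part 1.* Rescale so that $\sigma=1$, and put $c_i=A_i^2+B_i^2$. Given its $\xi$ variables, $z^{(i)}$ is centered normal, with standard deviation at least $2\lambda_i$ times a $\chi_3$ variable. The reciprocal of this standard deviation is integrable. Hence $z^{(i)}$ has an even, absolutely continuous density $f_i$ that decreases on $[0,\infty)$, and $\int|f_i'|=2f_i(0)<\infty$. Its Fourier transform is

$$\hat f_i(x)=(1+4\lambda_i^2x^2)^{-1}\prod_j(1+4\lambda_j^2x^2)^{-1/2}.$$

By (A.2), the odd part of $\mu$ has transform $-2\mathrm ix\sum_ic_i\hat f_i(x)$. It therefore has density $2\sum_ic_if_i'$. For a symmetric rule, $h-\frac12$ is odd, so

$$G(h(z))=\int(h-\tfrac12)\,d\mu=2\sum_ic_i\int(h(x)-\tfrac12)f_i'(x)\,dx.$$

This is nonpositive when $h$ is nondecreasing. Its absolute value is at most $2\sum_ic_if_i(0)$. Following the loser attains this value, and following the winner attains its negative. Finally, $f_i(0)=\pi^{-1}\int_0^\infty\hat f_i(x)\,dx$, so (A.1) gives $2\sum_ic_if_i(0)=g_k$.

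*Part 2.* Put $\tau=\mathrm{tr}\,D$. The integrand in (3.2) is at least $w(1+\tau x^2)^{-1}\exp(-\tau x^2/2)$. With $\Phi$ the standard normal distribution function,

$$\int_0^\infty\frac{\exp(-x^2/2)}{1+x^2}\,dx=\pi\exp(1/2)\,\Phi(-1)>\frac\pi4.$$

Hence $g_k\ge w/(4\sqrt\tau)=\frac12\psi_k\sqrt{1-\rho_0^2}$. If $w=0$, then $W=0$ and $g_k=0$.

*Part 3.* Full efficiency gives $A_i=0$ for all $i$. By Fourier inversion, (A.2) yields

$$\int h\,d\mu=-2\sigma_1^2\sigma_2^2\sum_iB_i^2\,\mathbb E\big[h'(z^{(i)})+2\sigma_2^2h''(z^{(i)})\big]$$

for smooth, compactly supported $h$. Smooth cutoffs and dominated convergence extend this to $h(x)=\Phi(x/\epsilon)$.

For this choice, $h'\ge0$, while $h''$ is odd and positive on $(-\infty,0)$. Given its $\xi$ variables, $z^{(i)}$ is normal with nonpositive mean. Its conditional density at $-x$ is thus at least its conditional density at $x$, for every $x>0$. It follows that $\mathbb Eh''(z^{(i)})\ge0$, so $\int h\,d\mu\le0$.

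Letting $\epsilon\to0$ gives $\mu((0,\infty))\le0$. Since $\mathbb E\Delta L_{k+1}\le0$, (2.2) gives $G(\mathbf 1\{z>0\})\le\mu((0,\infty))\le0$. □

### B.3 Proof of Proposition 3

Constants below depend only on $k$, $\gamma$ and the moment order $p$.

**Step 1: reduce to equal variances.** Put $X_s=\Delta L_s/\omega$, $Z_s=z_s/\omega$ and $Z_s^0=\sum_{l=0}^{k-1}X_{s-l}^0$. Then

$$X_s-X_s^0=(\sigma_1-\sigma_2)(\sigma_1u_s^2+\sigma_2v_s^2)/\omega,$$

so $\|X_s-X_s^0\|_p\le C\delta$. By (2.2), every rule satisfies

$$\big|G(q_t)/\omega-\mathbb E[q_tX_{t+1}^0]\big|\le C\delta.\tag{B.1}$$

Proposition 2(1), applied to $(u,v)$, gives

$$\mathbb E[X_{t+1}^0\mathbf 1\{Z_t^0<0\}]=-\mathbb E[X_{t+1}^0\mathbf 1\{Z_t^0>0\}]=\sigma_1\sigma_2g_k/\omega.\tag{B.2}$$

**Step 2: bound the effect of a perturbed threshold.** By Lemma 2, $Z_t^0$ has the law of $\sum_i\lambda_i\xi_i\zeta_i/\sqrt{1-\rho_0^2}$. By Lemma 1, $\lambda_i^2\ge(1-\rho_0^2)/k$ for some $i$. Put $\beta=\gamma^{1/3}$. Conditioning on the $\xi$ variables gives

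$$\mathbb P(|Z_t^0|\le y)\le\mathbb E\min\{1,\sqrt k\,y/|\xi_i|\}\le Cy^\beta.$$

Suppose that $x\in(0,1]$ and that a random variable $M$ satisfies $\|M\|_p\le Cx$ for every $p$. Markov's inequality with $p\ge1/(1-\beta)$ gives

$$\mathbb P(|Z_t^0|\le M)\le\mathbb P(|Z_t^0|\le x^\beta)+\mathbb P(M>x^\beta)\le Cx^{\beta^2}.$$

By Hölder's inequality, any event of probability at most $Cx^{\beta^2}$ contributes at most $Cx^{\beta^3}=Cx^\gamma$ to $\mathbb E|X_{t+1}^0|$.

Taking $M=|Z_t-Z_t^0|$ and $x=\delta$, and using (B.1)–(B.2), proves part 2. The case $\delta=0$ is exact.

**Step 3: control the regression.** Put $\epsilon=m^{-1/2}+\delta$ and $x=\epsilon/\psi_k\le1$. Let $\bar X,\bar Z$ be the sample means in the monitoring regression, $\hat\Gamma$ the sample covariance, and $\hat V$ the sample variance of $Z_s$. By (2.1) and Lemma 1,

$$\Gamma:=\mathbb E[X_{s+1}^0Z_s^0]=-\frac{w}{2(1-\rho_0^2)}\le-\psi_k.$$

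Lemma 3, hypercontractivity and Step 1 give

$$\|\bar X\|_p+\|\bar Z\|_p+\|\hat\Gamma-\Gamma\|_p\le C\epsilon,\qquad\|\hat V\|_p\le C.$$

Thus $\mathbb P(\hat\Gamma>-\psi_k/2)\le Cx$. Outside this event the regression is nonsingular and

$$\hat q_t=\mathbf 1\{Z_t<\bar Z-\bar X\hat V/\hat\Gamma\}.$$

This can differ from $\mathbf 1\{Z_t^0<0\}$ only if

$$|Z_t^0|\le M:=|Z_t-Z_t^0|+|\bar Z|+2|\bar X|\hat V/\psi_k.$$

Since $\|M\|_p\le Cx$ and $\delta\le x$, Step 2 and (B.1)–(B.2) prove part 1. □

### B.4 Proof of Proposition 4

**Step 1: upper bounds.** By (2.2),

$$G(q_t)\le\mathbb E[q_t(\Delta L_{t+1}-\mathbb E\Delta L_{t+1})]\le\mathbb E\big(\mathbb E[\Delta L_{t+1}\mid\mathcal H_t]-\mathbb E\Delta L_{t+1}\big)^+.$$

A fully efficient Gaussian error is independent of $\mathcal H_t$. This proves part 1, since always using the better forecast gains zero.

In part 2, write $\mathbb E[v_{t+1}\mid\mathcal H_t]=\sqrt\beta\,N$ with $N$ standard normal. Because $u_{t+1}$ is orthogonal to the track record, Bessel's inequality gives $\beta+\rho_0^2\le1$. The expression inside the positive part is $\sigma_2^2\beta(1-N^2)$, and $\mathbb E(1-N^2)^+=2\varphi(1)$.

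In part 3, assume without loss of generality that $\sigma_1\le\sigma_2$. Lemma 2 with $k=1$ gives

$$G^*\le\mathbb E(\Delta L_{t+1})^+\le\omega\,\mathbb E(\xi_1\zeta_1)^+=\omega/\pi.$$

**Step 2: extremal pairs of white noises.** Fix $|r|<1$ and let $\nu_{1,t}$ be standard Gaussian white noise. First take

$$\nu_{2,t}=r\nu_{1,t}-(1-r^2)\sum_{l\ge1}r^{l-1}\nu_{1,t-l}.\tag{B.3}$$

In terms of the lag operator $L$, the filter is $(r-L)/(1-rL)$. It has unit modulus on the unit circle, so $\nu_2$ is standard white noise. Here $r_0=r$ and $r_l=0$ for $l\ge1$.

If this pair is used as the errors, then $\beta=1-r^2$ and $N$ is a function of past errors. The rule $\mathbf 1\{|N|<1\}$ attains the bound in part 2.

Next let $\tilde\nu$ be the Hilbert transform of $\nu_1$, with transfer function $-\mathrm i\,\mathrm{sgn}(x)$ on $(-\pi,\pi)$, and take

$$\nu_{2,t}=r\nu_{1,t}+\sqrt{1-r^2}\,\tilde\nu_t.\tag{B.4}$$

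This filter also has unit modulus, and $r_0=r$. The spectral density of $\nu_1+\mathrm i\tilde\nu$ vanishes on $(-\pi,0)$. By the Szegő–Kolmogorov theorem, $(\nu_{1,t+1},\nu_{2,t+1})$ is determined by the joint past. Thus $\mathbf 1\{\Delta L_{t+1}>0\}$ is a valid rule, and it attains the bound in part 3.

**Step 3: pass to rational forecasts.** Fix $\rho\in(-1,1)$. Insert (B.3) or (B.4) in the signal model with $r=(\rho-1+\kappa)/\kappa$ and $\kappa$ close to one. By (2.4), $\rho_0=\rho$. With (B.3), forecast 1 is fully efficient. As $\kappa\to1$, every cross-correlation converges to that of the extremal pair with $r=\rho$.

The extremal rule can be approximated in $L^2$ by continuous $[0,1]$-valued functions of finitely many past errors. The gain of each such function is continuous in the covariance matrix $\Sigma$ of the errors involved. To see this, write the errors as $\Sigma^{1/2}$ times a standard normal vector and apply dominated convergence. Hence the lower limit of $G^*$ is at least the extremal gain. □

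### B.5 Proof of Proposition 5

*Part 1.* By Proposition 2(1), $g_k$ is unchanged when the forecasts are exchanged. We may therefore let forecast 1 be fully efficient. Then $A_i=0$, and $R$ is triangular with diagonal $\rho_0$.

Put $K=1-\rho_0^{2k}$. From $\prod_i(1-\lambda_i^2)=(\det R)^2=1-K$ we obtain

$$\max_i\lambda_i^2\le K\le\sum_i\lambda_i^2.$$

The projection of $v_{k+1}$ on $(u,v)$ has variance $\sum_iB_i^2/\lambda_i^2$. Since $u_{k+1}$ is orthogonal to $(u,v)$, this variance is at most $1-\rho_0^2$. Hence

$$\sum_i\frac{B_i^2}{1+x^2\lambda_i^2}\le\frac{(1-\rho_0^2)K}{1+Kx^2},\qquad\det(I_k+x^2D)\ge1+Kx^2.$$

By (A.1),

$$\pi g_k\le(1-\rho_0^2)\int_0^\infty K(1+Kx^2)^{-3/2}dx=(1-\rho_0^2)\sqrt K.$$

For the pair (B.3), the residual of $\nu_{2,j}$ given $\nu_{1,1},\dots,\nu_{1,k}$ is $-(1-r^2)r^{j-1}\sum_{n\ge0}r^n\nu_{1,-n}$. Thus $D=(1-r^2)(r^{i+j-2})_{i,j}$, which has rank one and trace $1-r^{2k}$. Also $W=(1-r^2)D$, so equality holds. By Fatou's lemma applied to (3.2), the rational forecasts in Step 3 of Section B.4 approach the bound.

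*Part 2.* Put $F(x)=\det(I_k+x^2W)$. Since $D\succeq W\succeq0$,

$$\mathrm{tr}[(I_k+x^2D)^{-1}W]\le\mathrm{tr}[(I_k+x^2W)^{-1}W]=\frac{F'(x)}{2xF(x)},\qquad\det(I_k+x^2D)\ge F(x).$$

The matrix $W$ has rank at most two, so $F(x)\le(1+wx^2/2)^2$. Integration by parts gives

$$\pi g_k\le\int_0^\infty\frac{F'(x)}{2xF(x)^{3/2}}\,dx=\int_0^\infty\frac{1-F(x)^{-1/2}}{x^2}\,dx\le\int_0^\infty\frac{w/2}{1+wx^2/2}\,dx=\pi\sqrt{w/8}.$$

Lemma 1 gives $w\le1-\rho_0^2$.

For sharpness, take

$$\nu_{2,t}=\exp\big(\epsilon(L^{-1}-L)\big)\nu_{1,t}.\tag{B.5}$$

This filter has unit modulus. Expanding it gives

$$r_0=1-\epsilon^2+O(\epsilon^3),\qquad r_{\pm1}=\pm\epsilon+O(\epsilon^3),\qquad\sum_{|l|\ge2}r_l^2=O(\epsilon^4).$$

By the residual interpretation in Lemma 1, $\mathrm{tr}(D-W)\le k\sum_{|l|\ge2}r_l^2=O(\epsilon^4)$. For $k\ge2$, both $D/\epsilon^2$ and $W/\epsilon^2$ therefore converge to the projection on the first and last coordinates. Rescaling $x$ in (3.2) and applying Fatou's lemma gives

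$$\liminf_{\epsilon\to0}\frac{g_k}{\epsilon}\ge\frac1\pi\int_0^\infty\frac{2\,dx}{(1+x^2)^2}=\frac12.$$

Since $\sqrt{(1-r_0^2)/8}\sim\epsilon/2$, the ratio in the proposition tends to one. To obtain rational forecasts, insert (B.5) in the signal model and, for each $\epsilon$, take $\kappa$ sufficiently close to one. Fatou's lemma again preserves the lower bound. □

### B.6 Proof of Corollary 1

In part 1, $\delta=O(T^{-\alpha_x})$ and $(m^{-1/2}+\delta)/\psi_k=O(T^{-(\alpha_x-\alpha_z)})$. Since $\alpha_x>2\alpha_z$, we can choose $\gamma<1$ with $\gamma(\alpha_x-\alpha_z)>\alpha_z$. Both error terms in Proposition 3 are then $o(\omega\psi_k)$, as is $|\sigma_1^2-\sigma_2^2|$. The two performance claims follow from $\sigma_1\sigma_2g_k\ge\omega\psi_k/4$.

For existence, insert (B.5) in the signal model with $\kappa=T^{-\alpha_z}/2$ and $\epsilon=T^{-\alpha_x+\alpha_z/2}$. By (2.4) and Lemma 1,

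$$1-\rho_0^2\asymp\kappa\epsilon^2,\qquad w\asymp\kappa^2\epsilon^2,\qquad\mathrm{tr}\,D\asymp\kappa\epsilon^2.$$

Hence $\omega\asymp T^{-\alpha_x}$, $\psi_k\asymp T^{-\alpha_z}$ and $\sigma_1=\sigma_2=1$.

Part 2 follows from Proposition 4(2), after relabeling if necessary, because $\sigma_2^2(1-\rho_0^2)=\omega^2/(4\sigma_1^2)$. □
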